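# Monte Carlo Evaluation of New Arms without a Reward Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether feedback on old arms can be reweighted to evaluate a policy that plays new arms, with no model of the rewards. Suppose that the $k$ new arms are a random subset of a catalog of $K$, and that a known but arbitrary *pipeline* builds the target policy after seeing which arms are new. If no new arm receives more than a fraction $\epsilon\ge 1/k$ of the traffic, we show that the minimax mean squared error from $n$ uniformly logged rounds has order
$$\min\Big\{1,\ \epsilon\,\frac{\ln(2K)}{\ln(K/k)}+\frac Kn\Big\}.$$
An efficiently computable Monte Carlo estimator with nonnegative weights attains this rate, even for deterministic policies. For policies that randomize over many arms, we find the exact leading constant of the squared bias, using a sharp inequality for Nyström approximation. We also obtain uniform convergence over exponentially many pipelines, and show that evaluation becomes impossible if the pipeline may read the log without restriction.

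## 1 Introduction

Recommendation systems keep adding items to their catalogs, so the policies that must be evaluated offline often use actions that appear nowhere in the log. Importance weighting requires the log to cover those actions. The usual remedy is to predict their rewards with a model.

London and Joachims [12] studied this remedy. They bounded the bias of the direct and doubly robust estimators by the *reward regression risk*, which is the predictor's absolute error under the target policy. They then proposed to reweight the log until, as seen by a class of predictors, it resembles the target distribution. Their bounds contain the approximation error of that class on the new arms, which the log cannot reveal. Without structure in the rewards, the regression risk cannot be made small: if the arms' mean rewards are independent fair bits, every predictor has expected risk $1/2$ on the new arms.

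In this work, we ask whether the reweighting can succeed with *no class of predictors at all*. In place of a reward model, we assume that new arms are exchangeable with old ones. The difficulty is that the target policy is built after the new arms are known. It may promote whichever of them it likes, and may change completely when one of them is replaced. The arms that it plays are therefore not a random sample, and its value need not concentrate. A backtest on simulated releases estimates the average value over releases, which can be far from the value at the actual release.

We show that a single condition suffices: no new arm gets much of the total traffic. For every pipeline with this property, there is a distribution over contexts and old arms that stands in for the target policy. It is computed without looking at rewards, and for every reward function it is accurate on most releases. The pipeline need not be stable, and its outputs need not lie in a small policy class. We determine the optimal error up to a constant factor for all catalog, release and log sizes.

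London and Joachims also pointed out a circularity: the target policy may itself be derived from the estimator. Our estimator permits a log-dependent choice among exponentially many pipelines, and we show that some such limit is necessary.

## 2 Preliminaries

Let $\mathcal X$ be a set of contexts and $\mathcal A_1\triangleq\{1,\dots,K\}$ a catalog of arms. In each round, a context $x$ and a reward function $\rho$, with values in $[0,1]$, are drawn from a distribution $\mathbb D$. We write $\mathbb D_x$ for the distribution of contexts and $\bar\rho(x,a)$ for the mean reward. The value of a policy is $R(\pi)\triangleq\mathbb E_{x\sim\mathbb D_x}\sum_a\pi(a\,|\,x)\bar\rho(x,a)$.

A *release* is a set $N\subset\mathcal A_1$ of $k\ge1$ new arms. The other $m\triangleq K-k\ge1$ arms are old. We assume that $\mathbb D$ is fixed and that $N$ is uniformly random. By conditioning on the catalog, this covers arms drawn independently from an unknown population.

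A logging policy $\pi_0$, which may depend on $N$, plays only old arms, each with probability at least $\tau>0$ in every context. *Uniform logging* means $\tau=1/m$. Running $\pi_0$ for $n$ independent rounds gives a log $S\triangleq(x_i,a_i,p_i,r_i)_{i=1}^n$ of contexts, actions, propensities and rewards.

**Definition 1.** A *pipeline* is any map $N\mapsto\pi_N$ from releases to policies on $\mathcal A_1$. It has *exposure* at most $\epsilon$ if $\mathbb E_{x\sim\mathbb D_x}[\pi_N(a\,|\,x)]\le\epsilon$ for all $N$ and all $a\in N$.

A pipeline may use arm features, pretrained models or even knowledge of $\bar\rho$, but it does not read $S$. The evaluator may run it on hypothetical releases. Exposure is averaged over contexts, so a deterministic policy has small exposure if it shows different new arms to different users. Throughout, we take $\epsilon\ge1/k$, the smallest value that lets a policy send all traffic to new arms.

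For functions on $\mathcal X\times\mathcal A_1$, let $\langle f,G\rangle\triangleq\mathbb E_{x\sim\mathbb D_x}\sum_af(x,a)G(x,a)$. The part of the target policy that the log does not cover is $f_N(x,a)\triangleq\mathbb 1\{a\in N\}\pi_N(a\,|\,x)$.

**Definition 2.** *Stand-in weights* are functions $g_N:\mathcal X\times\mathcal A_1\to[0,8K/m]$, one for each release, such that $g_N$ vanishes on the new arms and $\langle g_N,1\rangle=\langle f_N,1\rangle$.

They define the Monte Carlo estimator
$$\hat R\triangleq\frac1n\sum_{i=1}^n\frac{\pi_N(a_i\,|\,x_i)+g_N(x_i,a_i)}{p_i}\,r_i,\tag{1}$$
whose bias, given the release, is $b_N\triangleq\langle g_N-f_N,\bar\rho\rangle$. Our bounds involve the factor
$$\Lambda\triangleq\frac{\ln(2K)}{\ln(K/k)}\ge1.$$
It has order $\ln K$ when a constant fraction of the catalog is new, and it is bounded when $k\le K^{0.99}$. The letters $c$ and $C$ denote positive universal constants.

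## 3 Stand-In Weights

This section shows that good stand-in weights always exist and that they yield a minimax optimal estimator. All proofs are in Appendix A.

### 3.1 Characterizing Bias

**Proposition 1.** *Let $\mathbb D_x$ have finite support. For every pipeline with exposure at most $\epsilon$ and every $\lambda>0$, there are stand-in weights such that, for every $\bar\rho:\mathcal X\times\mathcal A_1\to[0,1]$,*
$$\mathbb E_N\big[e^{\pm\lambda b_N}\big]\le6\exp\big(144\lambda^2\epsilon\Lambda\big).$$
*In particular, the choice $\lambda=(144\epsilon\Lambda)^{-1/2}$ gives $\mathbb E_N[b_N^2]\le C\epsilon\Lambda$ for every $\bar\rho$.*

The bound does not depend on the number of contexts. The order of quantifiers is what separates it from a discrepancy bound [12, 13]. For any one release, some reward function distinguishes $f_N$ from $g_N$, since their supports are disjoint. However, the weights can be coordinated across releases so that no single reward function does so often.

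### 3.2 Characterizing Error and Uniform Convergence

We apply Proposition 1 to the empirical distribution of the logged contexts. The resulting estimator handles any context space and needs no knowledge of $\mathbb D_x$.

**Proposition 2.** *Fix a pipeline and $\epsilon$. There are estimators of the form (1), clipped at $1$, whose nonnegative weights are computed from the pipeline and the logged contexts, with the following guarantees for every $\mathbb D$ under which the exposure is at most $\epsilon$.*

1. *One randomized estimator satisfies*
$$\mathbb E\big[(\hat R-R(\pi_N))^2\big]\le C\Big(\epsilon\Lambda+\frac{K}{m\tau n}\Big).$$
*It uses $\mathrm{poly}(n,K)$ calls to the pipeline and solves $\mathrm{poly}(n,K)$ convex programs of polynomial size.*

2. *For each $\delta\in(0,1)$, there is an estimator that satisfies, with probability at least $1-\delta$ over $N$ and $S$,*
$$\big|\hat R-R(\pi_N)\big|\le C\sqrt{\Big(\epsilon\Lambda+\frac{K}{m\tau n}\Big)\ln\frac2\delta}.$$

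Under uniform logging, the second term is $K/n$. This is the worst-case variance that importance weighting would have had if all $K$ arms had been logged uniformly. Never observing the new arms thus costs only an additive $O(\epsilon\Lambda)$.

Part 2 and a union bound give uniform convergence over any $M$ pipelines, with $\ln(2M/\delta)$ in place of $\ln(2/\delta)$. We may then choose among them using the log, for instance by maximizing the estimates. Part 2 also tolerates nonuniform releases. If the law of $N$ is at most $e^\Gamma$ times the uniform law, we apply it with $\delta e^{-\Gamma}$, which adds $\Gamma$ to the logarithm. That law may be unknown and may depend on the rewards.

No estimator improves on Part 1.

**Proposition 3.** *For all $m,k,n\ge1$ and $\epsilon\in[1/k,1]$, there are a context distribution and a pipeline of deterministic policies, with exposure at most $\epsilon$, such that the following holds under uniform logging. Every estimator, even one that knows the pipeline and $\mathbb D_x$, has mean squared error at least*
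$$c\min\{1,\ \epsilon\Lambda+K/n\}$$
*for some reward distribution.*

Hence, under uniform logging, all pipelines of exposure $\epsilon$ can be evaluated consistently if and only if $\epsilon\Lambda\to0$ and $n/K\to\infty$. When a tenth of the catalog is new, it is enough to spread the traffic evenly over many more than $\ln K$ new arms.

### 3.3 Limits of the Approach

Our estimator moves weight between contexts, consults the pipeline on hypothetical releases, and limits how the policy depends on the log. Each of these features is needed.

**Proposition 4.** *For all $m,k\ge1$, the following hold.*

1. *There are a distribution $\mathbb D$ and a pipeline with exposure $1/K$ such that $R(\pi_N)-R(\pi_0')\ge k/K$ for every release and every policy $\pi_0'$ on the old arms.*

2. *An estimator that sees only $N$, $S$ and the realized policy $\pi_N$ has mean squared error at least $1/16$ for some $\mathbb D$ and some pipeline with exposure at most $1/k$.*

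3. *Let $\epsilon\in[1/k,1]$ and $n\ge m\ln(2m)$, with uniform logging. There are $M=2^{\lceil1/\epsilon\rceil}$ pipelines with exposure at most $\epsilon$, and a known rule that selects one of them from $N$ and $S$, such that every estimator of the selected policy's value has mean squared error at least $1/256$ for some $\mathbb D$.*

Part 1 shows that the alternative source *policies* of [12, Section 4.1], which preserve the context distribution, cannot themselves serve as stand-ins. Part 3 quantifies the circularity. Given a large log, selection is harmless when $\ln M\ll1/(\epsilon\Lambda)$, and it can make evaluation impossible when $\ln M$ has order $1/\epsilon$.

## 4 Interpretation as Low-Rank Approximation

When the target policy randomizes within each context, we can find the exact leading constant. Regard each pair $(x,a)$ as a vector whose coordinates are indexed by the possible reward functions. With signed weights, the best stand-in is a projection onto the span of the old arms' vectors. What remains is the residual of a Nyström approximation [21] with uniformly sampled columns. Let
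$$H\triangleq\sum_{i=k+1}^K\frac1i.$$

**Proposition 5.** *Let $A_1,\dots,A_K$ be positive semidefinite matrices of spectral norm at most $1$, with sum $A$. Let $P$ be the orthogonal projection onto $\bigcap_{a\notin N}\ker A_a$, and let $\Sigma\triangleq PAP$. Then*
$$\mathbb E_N\operatorname{tr}\big(\Sigma e^{H\Sigma}\big)\le\operatorname{tr}A.$$

In the rank-one case, the nonzero eigenvalues of $\Sigma$ are those of the Nyström residual. So, for any positive semidefinite $K\times K$ matrix with diagonal at most $1$, the spectral error from $m$ random columns is at least $L$ with probability at most $(K/L)e^{-HL}$. This is essentially the union bound for missing one of $K/L$ diagonal blocks of ones, and it holds for every such matrix.

**Definition 3.** A pipeline has *collision probability* at most $\kappa$ if $\langle f_N,f_N\rangle\le\kappa$ for all $N$.

For example, a policy that picks uniformly from a slate of $j$ new arms has $\kappa=1/j$. Below, $W$ is the inverse of $y\mapsto ye^y$ on $[0,\infty)$.

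**Proposition 6.** *Let $\mathbb D_x$ be known and have finite support. For every pipeline with collision probability at most $\kappa$, there are real-valued weights $g_N$, vanishing on the new arms, such that for every $\bar\rho$,*
$$\mathbb E_N\big[\langle g_N-f_N,\bar\rho-\tfrac12\rangle^2\big]\le\frac\kappa4\cdot\frac{W(HK)}H.\tag{2}$$
*Suppose further that $m\to\infty$ and $\Lambda_0\triangleq\ln m/\ln(K/k)\to\infty$, with $\kappa\Lambda_0\le1$. Then the right side is at most $(1+o(1))\kappa\Lambda_0/4$. Conversely, for some such pipeline, every estimator has worst-case mean squared error at least $(1-o(1))\kappa\Lambda_0/4$, even if it knows $\bar\rho$ on all old arms.*

The inner product in Equation 2 is the bias of a simple estimator. Take the doubly robust estimator with the constant predictor $1/2$, and add $\frac1n\sum_ig_N(x_i,a_i)(r_i-\frac12)/p_i$. Proposition 6 is vacuous for deterministic policies that play only new arms, since they have $\kappa=1$. This is why Proposition 1 needs a different argument.

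## 5 Related Work

Sachdeva et al. [16] and London and Joachims [12] characterized the bias caused by unlogged actions. Later guarantees relate those actions to logged ones through side information or embeddings [5, 17], smoothness [10], or a convex or kernel class [14]. Balancing weights [9] and discrepancy minimization [13] likewise start from a function class. Those results do not need random releases, and ours need no reward model. To our knowledge, ours is the first model-free guarantee for an arbitrary pipeline.

The closest work is that of Chen et al. [3], continued by Brown-Cohen [2]. They estimate the mean of worst-case values over a target set, given the joint law of the sample and target sets, and they compute a nearly optimal linear estimator. We borrow their order of quantifiers and their semidefinite relaxation, and Brown-Cohen's use of online gradient methods. Chen et al. ask which properties of the joint law make the optimal error small. Proposition 6 gives one answer: a uniform sample and a sufficiently large target set are enough, however the target depends on the sample. Batch conformal methods [11] also draw inferences about exchangeable new points, but from scores assigned to individual points.

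Spectral Nyström bounds of order $(K/m)\ln K$ follow from matrix concentration, as in [1]. Combined with the dual program of [3], they would give a version of Equation 2 of order $\kappa(K/m)\ln K$. Proposition 5 gives the sharp constant and the correct behavior for small releases. Its proof tracks the residual one column at a time, as in the analysis of randomly pivoted Cholesky [4].

The proof of Proposition 1 uses an $\epsilon$-net argument in the spirit of [8]. It also uses the technique of building covers from multiplicative-weights mistake bounds [7, 22]. The parity construction in Proposition 4 adapts one that Gastpar et al. [6] used to show that a learner's test error can be impossible to estimate.

## 6 Discussion and Future Work

Under random releases, the value of a policy on new arms can be estimated even when none of their individual rewards can be predicted. The worst-case accuracy is governed by exposure, which a system designer can measure and cap before launch.

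The main limitation is exchangeability. If newness itself changes an arm's reward, that effect must be modeled separately. The constants in Proposition 1 are large, our efficient construction covers only mean squared error, and we have run no experiments. It would be useful to find the sharp constant for exposure, as Proposition 6 does for collision probability, and to close the gap of $\Lambda$ in Section 3.3.

## A Deferred Proofs

Throughout, let $q\triangleq k/K$ and $t\triangleq\ln(K/k)$, so that $m/K=1-q\le t\le\ln K$. When $\mathbb D_x$ has finite support, we take $\mathcal X$ to be that support. We use the minimax theorem in the following form [19]: for a continuous convex-concave function on a product of convex sets, one of them compact, the infimum and supremum can be exchanged.

### A.1 Proof of Proposition 1

Let $\ell\triangleq\ln(2K)\ge\ln4$ and $B\triangleq2+2/t\le4K/m$. For $U\subseteq\mathcal X\times\mathcal A_1$, let $U_a\triangleq\{x:(x,a)\in U\}$, and define three measures:
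$$\omega(U)\triangleq\sum_a\mathbb D_x(U_a),\qquad\omega_0(U)\triangleq\sum_{a\notin N}\mathbb D_x(U_a),\qquad f_N(U)\triangleq\langle f_N,\mathbb 1_U\rangle.$$

**Step 1: A fixed set cannot hide among the new arms.** Let $y_a\triangleq\min\{1,\mathbb D_x(U_a)/\epsilon\}$ and
$$\Psi_N(U)\triangleq\frac t2\sum_ay_a-(1+t)\sum_{a\notin N}y_a.$$
Since $f_N\le1$ and the exposure is at most $\epsilon$,
$$f_N(U)\le\epsilon\sum_ay_a\le B\,\omega_0(U)+\frac{2\epsilon}t\Psi_N(U).\tag{3}$$

We claim that $\mathbb E_Ne^{\Psi_N(U)}\le1$ for each fixed $U$. For $z_a\in[0,1]$, write
$$\prod_{a\notin N}z_a=\prod_a\big(z_a+(1-z_a)\mathbb 1\{a\in N\}\big).$$
Expanding the product and using $\Pr\{J\subseteq N\}\le q^{|J|}$ shows that its expectation is at most $\prod_a(q+(1-q)z_a)$. Now take $z_a=e^{-(1+t)y_a}$. By concavity of $z\mapsto z^{y_a}$,
$$q+(1-q)z_a\le\big(q+(1-q)e^{-1-t}\big)^{y_a}=\Big(q\Big(1+\frac{1-q}e\Big)\Big)^{y_a}\le e^{-ty_a/2},$$
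which proves the claim.

**Step 2: Level sets under every change of prior.** Fix a distribution $\mu$ on functions $\phi\in\{\pm1\}^{\mathcal X\times\mathcal A_1}$. For a distribution $\nu$ on the support of $\mu$, let $G_\nu\triangleq\mathbb E_{\phi\sim\nu}[\phi]$. Generate a random set $U$, independently of $N$, as follows.

- Draw an integer $j\ge1$ with probability $1/(j(j+1))$. Draw $\theta'$ uniformly from the $2j$ multiples of $1/j$ in $[-1,1)$.
- Start from $\hat\nu=\mu$. At each step, stop with probability $1/2$. Otherwise, draw $(x,a)$ from $\omega/K$ and a uniform sign $\sigma$, multiply $\hat\nu(\phi)$ by $e^{\sigma\phi(x,a)/j}$, and renormalize.
- On stopping, output $U=\{G_{\hat\nu}>\theta'\}$.

Let $Z_N\triangleq\ln\max\{1,\mathbb E_Ue^{\Psi_N(U)}\}$. By Step 1, $\mathbb E_Ne^{Z_N}\le2$.

Now fix $N$, $\nu$, $j$ and $\theta'$, and let $D\triangleq\mathrm{KL}(\nu\|\mu)$. Call $\hat\nu$ *accurate* if $\omega\{|G_\nu-G_{\hat\nu}|>1/j\}\le1/K$. By Hoeffding's lemma, an update changes $\mathrm{KL}(\nu\|\hat\nu)$ by
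$$-\frac\sigma jG_\nu(x,a)+\ln\mathbb E_{\hat\nu}e^{\sigma\phi(x,a)/j}\le-\frac\sigma j\big(G_\nu-G_{\hat\nu}\big)(x,a)+\frac1{2j^2}.$$
So, if $\hat\nu$ is not accurate, then with probability at least $\frac12\cdot\frac1{K^2}\cdot\frac12=e^{-2\ell}$, the next step lowers this divergence by at least $1/(2j^2)$. Starting from $\mu$, there can be at most $2j^2D$ such steps in a row. The process therefore stops at an accurate $\hat\nu$ with probability at least $\frac12e^{-4\ell j^2D}$.

Restricting $\mathbb E_Ue^{\Psi_N(U)}$ to this event and to the given $j$ and $\theta'$, we find an accurate $\hat\nu$ whose set $U$ satisfies
$$\Psi_N(U)\le Z_N+\ln\big(4j^2(j+1)\big)+4\ell j^2D\le\ell j^2(Z_N+2+4D).\tag{4}$$

Let $\eta\triangleq8\epsilon\Lambda(1+D+Z_N)$. We deduce that, for all $\theta\ge-1$ and all integers $j\ge1$,
$$f_N\{G_\nu>\theta+3/j\}\le B\,\omega_0\{G_\nu>\theta\}+\eta j^2.\tag{5}$$
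If $\theta+3/j\ge1$, the left side is zero. Otherwise, choose a grid point $\theta'\in[\theta+1/j,\theta+2/j)$ and take $U$ from Equation 4. Outside a set of $\omega$-measure at most $1/K$,
$$\{G_\nu>\theta+3/j\}\subseteq U\subseteq\{G_\nu>\theta\}.$$
By Equations 3 and 4, the left side of Equation 5 is therefore at most
$$B\,\omega_0\{G_\nu>\theta\}+\frac{1+B}K+2\epsilon\Lambda j^2(Z_N+2+4D).$$
Since $(1+B)/K\le\epsilon(3t+2)/t\le3\epsilon\Lambda$, Equation 5 follows.

**Step 3: From level sets to means.** Let $w\triangleq\langle f_N,1\rangle\le1$. Define the upper quantile function $Q(p)\triangleq\inf\{\theta:f_N\{G_\nu>\theta\}\le p\}$, and define $Q_0$ in the same way from $\omega_0$.

For $p\in(0,w)$, apply Equation 5 with $\theta=Q_0(p/(2B))$ and $j=\lfloor\sqrt{p/(2\eta)}\rfloor$. If $j\ge1$, its right side is at most $p$, so
$$Q(p)\le Q_0\big(p/(2B)\big)+6\sqrt{2\eta/p}.$$
If $j=0$, this inequality holds because both quantiles lie in $[-1,1]$. Integrating over $p$,
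$$\langle f_N,G_\nu\rangle\le2B\int_0^{w/(2B)}Q_0(p)\,dp+12\sqrt{2\eta}.$$
The first term on the right equals $\langle g,G_\nu\rangle$, where $g$ gives weight $2B$ to old pairs in decreasing order of $G_\nu$ until it has mass $w$, with a partial weight on the last pair. This $g$ belongs to the compact convex set $\mathcal G_N$ of weights allowed by Definition 2. Hence, for every $s>0$,
$$s\min_{g\in\mathcal G_N}\langle f_N-g,G_\nu\rangle\le48s\sqrt{\epsilon\Lambda(1+D+Z_N)}\le1+D+Z_N+576s^2\epsilon\Lambda.\tag{6}$$

**Step 4: Duality.** By the Gibbs variational formula, the minimax theorem and Equation 6,
$$\begin{aligned}\min_{g\in\mathcal G_N}\ln\mathbb E_{\phi\sim\mu}e^{s\langle f_N-g,\phi\rangle}&=\max_\nu\min_{g\in\mathcal G_N}\big[s\langle f_N-g,G_\nu\rangle-\mathrm{KL}(\nu\|\mu)\big]\\&\le1+Z_N+576s^2\epsilon\Lambda.\end{aligned}$$
Exponentiate and average over $N$. For every $\mu$, we obtain a family $(g_N)$ with
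$$\mathbb E_{\phi\sim\mu}\mathbb E_Ne^{s\langle f_N-g_N,\phi\rangle}\le2e\cdot\exp(576s^2\epsilon\Lambda).$$
The left side is linear in $\mu$ and convex in $(g_N)$. By the minimax theorem again, one family satisfies the bound for every sign function $\phi$. By convexity in $\phi$, it does so for every $\phi$ with values in $[-1,1]$. Finally, take $\phi=\pm(2\bar\rho-1)$ and $s=\lambda/2$, and use $\langle f_N-g_N,1\rangle=0$.

The second-moment bound follows from $b^2\le2\cosh(\lambda b)/\lambda^2$.

### A.2 Proof of Proposition 2

The logged contexts are independent of $N$. Condition on them, and let $\langle\cdot,\cdot\rangle$ refer to their empirical distribution. For each possible release and each $a\in N$, let $\hat w_a\triangleq\frac1n\sum_i\pi_N(a\,|\,x_i)$, and multiply $f_N(\cdot,a)$ by $\min\{1,2\epsilon/\hat w_a\}$. Call the result $\tilde f_N$. These functions are the new-arm parts of a pipeline with empirical exposure at most $2\epsilon$, so Proposition 1 applies to them.

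For any stand-in weights for $\tilde f_N$ that do not use the logged actions or rewards, the error before clipping is a sum of four terms.

- **Logging noise.** This is $\hat R$ minus its mean given the contexts, the weights and $N$. The summands in Equation 1 are conditionally independent and lie in $[0,V]$, where $V\triangleq9K/(m\tau)\ge9K$. Their means sum to at most $n$. So this term has variance at most $V/n$.
- **Stand-in bias.** This is $\langle g_N-\tilde f_N,\bar\rho\rangle$.
- **Trimming.** This term has magnitude at most $\Delta\triangleq\sum_{a\in N}(\hat w_a-2\epsilon)_+\le1$. Given $N$, each $\hat w_a$ has some mean $w_a\le\epsilon$ and variance at most $w_a/n$. Applying $(y-\epsilon)_+\le y^2/(4\epsilon)$ to $y=\hat w_a-w_a$ gives $\mathbb E[\Delta^2\,|\,N]\le\mathbb E[\Delta\,|\,N]\le1/(4n\epsilon)\le K/n$.
- **Context sampling.** Given $N$, this is a centered average of $n$ independent variables in $[0,1]$.

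Clipping cannot increase the error. The second-moment bound of Proposition 1 thus gives the inequality in Part 1.

For Part 2, let $u\triangleq\ln(2/\delta)$. We may assume that $Vu/n\le1$, since the clipped error is at most $1$. Allow each term failure probability $\delta/4$. Bernstein's inequality bounds the first by $C\sqrt{Vu/n}$. Proposition 1 with $\lambda=\sqrt{u/(\epsilon\Lambda)}$, followed by Markov's inequality, bounds the second by $C\sqrt{\epsilon\Lambda u}$. Changing one context changes $\Delta$ by at most $1/n$, so McDiarmid's inequality bounds the third by $K/n+C\sqrt{u/n}$. Hoeffding's inequality bounds the fourth by $C\sqrt{u/n}$. Summing proves Part 2.

It remains to compute the weights in Part 1. There are $d\le nK$ pairs of a logged context and an arm. Let $v_N(g)\in\mathbb R^d$ be defined by $v_N(g)^\top\phi=\langle\tilde f_N-g,\phi\rangle$, so that $\|v_N(g)\|_2\le\|v_N(g)\|_1\le2$. Let $\mathcal C$ be the set of positive semidefinite $d\times d$ matrices with unit diagonal. For $X\in\mathcal C$, let $g_N(X)$ minimize $v_N(g)^\top Xv_N(g)$ over $g\in\mathcal G_N$.

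Draw independent simulated releases $N_1,\dots,N_T$. Run projected online gradient ascent on $\mathcal C$, with iterates $X_s$ and gains $X\mapsto v_s^\top Xv_s$, where $v_s\triangleq v_{N_s}(g_{N_s}(X_s))$. At the actual release, output $\bar g_N\triangleq\frac1T\sum_sg_N(X_s)$.

In Frobenius norm, $\mathcal C$ has diameter at most $2d$ and the gradients have norm at most $4$. The standard regret bound is therefore $8d\sqrt T$ [18]. Both $N$ and $N_s$ are independent of $X_s$. So, for every sign vector $\phi$, Jensen's inequality and comparison with $\phi\phi^\top\in\mathcal C$ give
$$\mathbb E\big(v_N(\bar g_N)^\top\phi\big)^2\le\frac1T\sum_s\mathbb E(v_s^\top\phi)^2\le\frac1T\sum_s\mathbb E\big[v_s^\top X_sv_s\big]+\frac{8d}{\sqrt T}.$$

Let $(g_N^\star)$ be the weights from the second-moment bound of Proposition 1, and let $Y\triangleq\mathbb E_N[v_N(g_N^\star)v_N(g_N^\star)^\top]$. Then
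$$\mathbb E\big[v_s^\top X_sv_s\big]\le\max_{X\in\mathcal C}\operatorname{tr}(YX)\le\frac\pi2\max_{\phi\in\{\pm1\}^d}\phi^\top Y\phi\le C\epsilon\Lambda.$$
The middle inequality is Nesterov's theorem, which holds for every positive semidefinite $Y$ [15]. Taking $T=d^2K^2$ makes the regret term $8/K\le8\epsilon\Lambda$. Convexity extends the bound from sign vectors to $\phi=2\bar\rho-1$.

### A.3 Proof of Proposition 3

We prove the two terms separately, and use whichever instance gives the larger bound.

**The term $\epsilon\Lambda$.** Let $j\triangleq\lceil1/\epsilon\rceil\le k$ and $L\triangleq\min\{j,\lfloor(\ln K)/t\rfloor\}\ge1$. Take $j$ equally likely contexts, and form $J\triangleq\lfloor j/L\rfloor$ disjoint groups of $L$ contexts. Any remaining contexts have zero reward.

Give each context $x$ an independent uniform permutation $\sigma_x$ of the arms, known to the estimator. Each group defines $K$ *cells*, where cell $i$ consists of the pairs $(x,\sigma_x(i))$ with $x$ in that group. All pairs in a cell share one noiseless reward. Under our prior, these rewards are independent fair bits.

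Call a cell *hidden* if all its arms are new. The number $Y$ of hidden cells in a group satisfies $\mathbb EY=Kq^L\ge1$ and $\mathbb E[Y(Y-1)]\le(\mathbb EY)^2$. By Cauchy-Schwarz,
$$\Pr\{Y>0\}\ge\frac{\mathbb EY}{1+\mathbb EY}\ge\frac12.\tag{7}$$

The pipeline selects the first hidden cell of each group that has one. Each context in such a group proposes its arm from that cell, and plays it if no other context proposes the same arm. All other contexts play the first old arm. This policy is deterministic, and its exposure is at most $1/j\le\epsilon$.

Given $N$ and all the sets $\sigma_x^{-1}(N)$, the proposals are independent and uniform on $N$. Each is therefore played with probability at least $(1-1/k)^{k-1}\ge1/e$. The number $T_g$ of proposals played in group $g$ thus satisfies $\mathbb ET_g^2\ge L^2/(2e^2)$.

The bits of hidden cells are independent of all rewards on old arms. Even given those rewards, the expected posterior variance of $R(\pi_N)$ is
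$$\sum_{g=1}^J\frac{\mathbb ET_g^2}{4j^2}\ge\frac{JL^2}{8e^2j^2}\ge\frac{L}{16e^2j}\ge c\min\{1,\epsilon\Lambda\}.$$
Some fixed choice of permutations attains at least this value. For that pipeline, the Bayes risk lower-bounds the worst-case risk of every estimator.

**The term $K/n$.** Let contexts be uniform on $\{1,\dots,K\}$, and let the pipeline play arm $x$ in context $x$. Its exposure is $1/K$. Give the pairs $(x,x)$ Bernoulli rewards with a common mean $\frac12\pm\gamma$, where $\gamma\triangleq\frac18\min\{1,\sqrt{K/n}\}$. Give all other pairs zero reward.

Each logged round hits a pair $(x,x)$ with probability $1/K$. The KL divergence between the two laws of $(N,S)$ is therefore at most
$$\frac nK\cdot\frac{4\gamma^2}{1/4-\gamma^2}\le\frac13.$$
The two policy values differ by $2\gamma$, so Le Cam's two-point method [20] gives mean squared error at least $c\gamma^2$.

### A.4 Proof of Proposition 4

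**Part 1.** Let contexts be uniform on $\{1,\dots,K\}$, let $\bar\rho(x,a)=\mathbb 1\{a=x\}$, and let the pipeline play arm $x$ in context $x$. Its value is $1$, while any policy on the old arms has value at most $m/K$.

**Part 2.** Use one context and noiseless rewards. Draw the rewards, and one further bit $s$, independently and uniformly. The pipeline gives probability $1/k$ to each new arm with reward $s$, and the remainder to the first old arm. The set of chosen new arms is a uniform subset of $N$, and the estimator's observations are independent of $s$. If $Y$ new arms are chosen, the posterior variance of the value is $Y^2/(4k^2)$. Since $\mathbb EY=k/2$, its expectation is at least $1/16$.

**Part 3.** Use one context, and let $j\triangleq\lceil1/\epsilon\rceil$. Each subset of $\{1,\dots,j\}$ defines a pipeline. It gives probability $1/j$ to the new arms in those positions of the sorted release, and the remainder to the first old arm.

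Give each arm an independent uniform pair $(z_a,o_a)\in\mathbb F_2^{m+1}\times\mathbb F_2$, known to everyone. Its noiseless reward is the bit $z_a^\top\theta+o_a$, where $\theta$ is uniform and unknown. The old vectors $z_a$ are linearly independent with probability $\prod_{i=2}^{m+1}(1-2^{-i})\ge1/2$. Independently, the log contains every old arm with probability at least $1-me^{-n/m}\ge1/2$.

When both events occur, exactly two equally likely parameters remain. Call them $\theta'$ and $\theta''$, in lexicographic order. Among the first $j$ new arms, the rule selects those with reward $1$ under $\theta'$ and reward $0$ under $\theta''$. When either event fails, it selects none.

On the two events, the number $Y$ of selected arms is binomial with mean $j/4$, and the posterior variance of the value is $Y^2/(4j^2)$. The Bayes risk is therefore at least $\frac14\cdot\frac1{64}$. Some fixed choice of the pairs $(z_a,o_a)$ attains at least this value.

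### A.5 Proof of Proposition 5

Reveal the old arms one at a time, in random order. Suppose that $i$ arms of the catalog remain unrevealed. Let $P$ project onto the common kernel of the revealed matrices, so that
$$\Sigma=PAP=\sum_{a\text{ unrevealed}}PA_aP.$$
Let $Q_a$ project onto the range of $PA_aP$. Revealing $a$ replaces $P$ by $P'=P-Q_a$, and $\Sigma$ by $\Sigma'=P'\Sigma P'$. Since $\|A_a\|\le1$, we have $Q_a\succeq PA_aP$.

Let $F_s(y)\triangleq ye^{sy}$. For $s\ge0$, this function is nonnegative and convex on $[0,\infty)$, and $F_s(0)=0$. Take an orthonormal basis $(u_l)$ of the range of $P'$ that consists of eigenvectors of $\Sigma'$. By Jensen's inequality,
$$\begin{aligned}\operatorname{tr}F_s(\Sigma')=\sum_lF_s(u_l^\top\Sigma u_l)&\le\sum_lu_l^\top F_s(\Sigma)u_l\\&=\operatorname{tr}F_s(\Sigma)-\operatorname{tr}\big(Q_aF_s(\Sigma)\big)\\&\le\operatorname{tr}F_s(\Sigma)-\operatorname{tr}\big(PA_aP\,F_s(\Sigma)\big).\end{aligned}$$
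Average over the $i$ choices of $a$, and use $1-y/i\le e^{-y/i}$. Conditionally on the arms revealed so far,
$$\mathbb E\operatorname{tr}F_s(\Sigma')\le\operatorname{tr}\big(F_s(\Sigma)(I-\Sigma/i)\big)\le\operatorname{tr}F_{s-1/i}(\Sigma).$$
Start from the final matrix with $s=H$, and apply this inequality backward for $i=k+1,\dots,K$. The parameter $s$ stays nonnegative, and the last expression is $\operatorname{tr}F_0(A)=\operatorname{tr}A$.

### A.6 Proof of Proposition 6

**Upper bound.** Fix a prior $\mu$ on sign functions $\phi=2\bar\rho-1$. Regard each coordinate $\phi(x,a)$ as a unit vector $\phi_{x,a}$ in the finite-dimensional space $L^2(\mu)$. Let $A_a\triangleq\mathbb E_x[\phi_{x,a}\otimes\phi_{x,a}]$, which has trace $1$, and define $P$ and $\Sigma$ as in Proposition 5.

Signed weights on the old arms can produce any vector in the span of the old $\phi_{x,a}$. Therefore,
$$\min_g\mathbb E_\mu\langle f_N-g,\phi\rangle^2=\Big\|\mathbb E_x\sum_af_N(x,a)P\phi_{x,a}\Big\|^2\le\kappa\|\Sigma\|.$$
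The inequality follows by pairing with a unit vector and applying Cauchy-Schwarz. Proposition 5 and Jensen's inequality give $F_H(\mathbb E\|\Sigma\|)\le K$, which means that $\mathbb E\|\Sigma\|\le W(HK)/H$.

As in Appendix A.1, the minimax theorem and convexity remove the dependence on $\mu$. The infimum over weights is attained because the worst-case squared bias is continuous and coercive. Since $\bar\rho-\frac12=\phi/2$, Equation 2 follows.

**Asymptotics.** The assumptions force $k\to\infty$, since $\Lambda_0\to1$ along any subsequence with bounded $k$. For $i>k$, we have $\frac k{k+1}\ln\frac i{i-1}\le\frac1i\le\ln\frac i{i-1}$, so $H=(1-o(1))t$.

If $m\le k$, then $HK\le2m$. Otherwise, $HK\le2m\ln(2m)$. Since $W$ is increasing and $W(y)\le\ln y$ for $y\ge e$, we obtain $W(HK)/H\le(1+o(1))\Lambda_0$.

**Lower bound.** First, $\Lambda_0/k\to0$. Indeed, $k\ln(1+m/k)$ increases with $k$, so for every fixed $k_0$ we eventually have
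$$\frac{\Lambda_0}k\le\frac{\ln m}{k_0\ln(1+m/k_0)}\to\frac1{k_0}.$$

Fix $\xi\in(0,1)$, and let $L\triangleq\lfloor(1-\xi)\Lambda_0\rfloor$. Use one context. Form $\lfloor K/L\rfloor\ge Kt/(2\ln m)\ge m/(2\ln m)$ disjoint blocks of $L$ arms. The arms of each block share an independent fair bit as their reward, and any remaining arms have zero reward.

A given block is entirely new with probability
$$\prod_{i=0}^{L-1}\frac{k-i}{K-i}\ge\Big(1+\frac m{k-L}\Big)^{-L}\ge\exp\Big(-\frac{tLk}{k-L}\Big)\ge m^{-1+\xi-o(1)},$$
where the second step is Bernoulli's inequality. The expected number of entirely new blocks therefore tends to infinity. These events are pairwise negatively correlated, so the first inequality in Equation 7 shows that such a block exists with probability $1-o(1)$.

If one exists, the pipeline gives probability $\sqrt{\kappa/L}$ to each arm of the first such block. All remaining probability goes to the first old arm. This is a valid policy because $\kappa L\le1$, and its collision probability is at most $\kappa$. The block's bit is independent of the rewards on old arms, so the Bayes risk is $(1-o(1))\kappa L/4$. Letting $\xi\to0$ completes the proof.
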